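# Mixture Estimation and Bregman Rate Distortion: A Short Proof of the Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a finite mixture and compressing a source are two basic ways of summarizing data. Banerjee, Dhillon, Ghosh and Merugu (2004) showed that they are the same problem when the components come from an exponential family and the distortion is the matching Bregman divergence. In this paper, we give a short, self-contained proof of their theorem. Up to a constant, the gap between the two objectives is the logarithm of the geometric mean of a single ratio. Comparison with its harmonic mean gives one direction of the equivalence, and comparison with its arithmetic mean gives the other.

## 1. Introduction

Maximum likelihood mixture estimation (MLME) and rate distortion theory both lead to soft clusterings of data. The main theorem of Banerjee et al. (2004, Theorem 5) explains why. Rate distortion with a Bregman divergence and $k$ reproduction points is equivalent to MLME with $k$ components from a scaled exponential family.

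Their proof imports two results: a bijection between Bregman divergences and exponential families, and the reduction of maximum likelihood to free energy minimization (Neal & Hinton, 1998). Later proofs of equivalences of this kind (Rigollet & Weed, 2018; Vayer & Lasalle, 2025; Zou et al., 2026) pass through a third optimization problem, in which assignments and mixture weights vary independently. They solve it in two orders, using the Gibbs variational principle and the chain rule for relative entropy.

In this paper, we subtract one objective from the other and bound the difference directly. The only tool is the inequality between the harmonic, geometric and arithmetic means. We obtain the theorem in the free energy form in which it was stated, and also for the likelihood itself, with an explicit bijection between optimal solutions.

We first fix notation. Let $\phi$ be a strictly convex real function on a convex set $S\subseteq\mathbb R^m$, differentiable on $\mathrm{int}(S)$.[^1] Its *Bregman divergence* is

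$$d_\phi(z,y)=\phi(z)-\phi(y)-\langle z-y,\nabla\phi(y)\rangle,\qquad z\in S,\ y\in \mathrm{int}(S).$$

Strict convexity makes $\nabla\phi$ one-to-one. The *Legendre conjugate* of $\phi$ is the function $\psi$ on $\Gamma=\nabla\phi(\mathrm{int}(S))$ defined by $\psi(\nabla\phi(y))=\langle y,\nabla\phi(y)\rangle-\phi(y)$ (Rockafellar, 1970, §26). Substituting one definition into the other gives

$$d_\phi(z,y)=\phi(z)-\big(\langle z,\theta\rangle-\psi(\theta)\big),\qquad \theta=\nabla\phi(y).\tag{1.1}$$

[^1]: If $S$ is lower dimensional, as the probability simplex is, interiors and gradients are taken within its affine hull. All logarithms are natural.

## 2. Rate Distortion with a Finite Reproduction Alphabet

Let the source $Z$ have a distribution $p$ with finite support in $S$, such as the empirical distribution of a sample. Data on the boundary of $S$ are allowed. From now on, $z$ ranges over the support of $p$, and $k\ge1$ is fixed.

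A *code* $q$ assigns to each $z$ a distribution $q(\cdot|z)$ on $\mathrm{int}(S)$, in such a way that the marginal

$$\pi_q(y)=\sum_z p(z)\,q(y|z)$$

is supported on exactly $k$ points. These points form the *support* of the code, so choosing $q$ means choosing both the reproduction points and the assignments. The reproduction variable $\hat Z$ is drawn from $q(\cdot|Z)$, and all expectations refer to the joint law $p(z)q(y|z)$.

The problem of rate distortion with fixed finite cardinality (RDFC) is to minimize

$$J(q)=I(Z;\hat Z)+\beta\,E[d_\phi(Z,\hat Z)]=E\left[\log\frac{q(\hat Z|Z)}{\pi_q(\hat Z)}+\beta\, d_\phi(Z,\hat Z)\right]\tag{2.2}$$

over all codes. Banerjee et al. (2004) take $\beta=\beta_D$, the optimal Lagrange multiplier for the tolerated distortion $D$. We allow any $\beta\ge0$.

## 3. Equivalence with Maximum Likelihood Mixture Estimation

The exponential family $\mathcal F_\psi$ has densities $\exp(\langle z,\theta\rangle-\psi(\theta))$, $\theta\in\Gamma$. The scaled family $\mathcal F_\psi^{(\beta)}$ has the $\beta$-th powers of these functions as its densities, relative to a base measure $\nu_\beta$ that does not depend on $\theta$. For $\beta>0$, its natural parameter is thus $\eta=\beta\theta$ and its log-partition function is $\beta\psi(\eta/\beta)$. We label its members by the points $y\in\mathrm{int}(S)$:

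$$f_y(z)=\exp\big(\beta(\langle z,\theta\rangle-\psi(\theta))\big),\qquad\theta=\nabla\phi(y).\tag{3.3}$$

A *mixture* is a distribution $\pi$ supported on exactly $k$ points of $\mathrm{int}(S)$. Its density and its posterior are

$$f_\pi(z)=\sum_y\pi(y)f_y(z),\qquad q_\pi(y|z)=\frac{\pi(y)f_y(z)}{f_\pi(z)}.$$

The marginal $\pi_q$ of a code is a mixture with the same support as $q$. Since $f_y>0$, the posterior $q_\pi$ of a mixture is a code with the same support as $\pi$.

The MLME problem is to minimize the average negative log-likelihood

$$L(\pi)=-E[\log f_\pi(Z)]$$

over all mixtures. Banerjee et al. (2004) replace it by the minimization, over all codes, of the free energy

$$F(q)=-E\big[\log\big(\pi_q(\hat Z)f_{\hat Z}(Z)\big)\big]-H(\hat Z|Z).$$

We treat both forms and assume no relation between them.

### 3.1. Equivalence Theorem

We recall the classical inequality of the means, in logarithmic form.

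**Lemma 1** *If $T$ is a positive random variable with finitely many values, then*

$$-\log E[1/T]\ \le\ E[\log T]\ \le\ \log E[T],$$

*and both inequalities are strict unless $T$ is almost surely constant.*

*Proof:* We have $\log t\le t-1$, strictly for $t\ne1$. Put $t=T/E[T]$ and take expectations to get the right inequality. Apply that to $1/T$ to get the left one. ∎

The case $\beta=\beta_D$ of the next theorem is the equivalence theorem of Banerjee et al. (2004). Part (a) is their free energy form, and parts (b) and (c) give the equivalence with maximum likelihood itself.

**Theorem 1** *Let $\beta\ge 0$ and $c=\beta E[\phi(Z)]$. The RDFC problem for $d_\phi$ is equivalent to the MLME problem for $k$ components from $\mathcal F_\psi^{(\beta)}$, in the following sense.*

*(a) $J(q)=F(q)+c$ for every code $q$.*

*(b) $L(\pi_q)+c\le J(q)$ for every code $q$, and $J(q_\pi)\le L(\pi)+c$ for every mixture $\pi$.*

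*(c) $\inf J=\inf L+c$, and the maps $q\mapsto\pi_q$ and $\pi\mapsto q_\pi$ are mutually inverse bijections between the optimal codes and the maximum likelihood mixtures.*

*Proof:* By (1.1) and (3.3), $\beta d_\phi(z,y)=\beta\phi(z)-\log f_y(z)$. Hence (2.2) reads

$$J(q)-c=E\left[\log\frac{q(\hat Z|Z)}{\pi_q(\hat Z)f_{\hat Z}(Z)}\right]=F(q),$$

which is (a).

For a code $q$ and a mixture $\pi$ with the same support, it follows that $J(q)-c-L(\pi)=E[\log T]$, where

$$T=\frac{q(\hat Z|Z)\,f_\pi(Z)}{\pi_q(\hat Z)\,f_{\hat Z}(Z)}=\frac{q(\hat Z|Z)}{q_\pi(\hat Z|Z)}\cdot\frac{\pi(\hat Z)}{\pi_q(\hat Z)}$$

is almost surely positive. Lemma 1 gives

$$-\log E[1/T]\ \le\ J(q)-c-L(\pi)\ \le\ \log E[T].\tag{3.4}$$

Each of the two maps removes one factor of $T$:

- If $\pi=\pi_q$, the second factor is $1$, so $E[1/T]=\sum_z p(z)\sum_{y:\,q(y|z)>0}q_\pi(y|z)\le1$.
- If $q=q_\pi$, the first factor is $1$, so $E[T]=\sum_y\pi(y)=1$.

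By (3.4), these two cases prove (b).

By (b), $\inf J=\inf L+c$, and each map sends a minimizer to a minimizer with equality in (b). The relevant side of (3.4) is then an equality with value $0$, so $T=1$ almost surely. In the first case, $q(\cdot|z)=q_\pi(\cdot|z)$ wherever $q(\cdot|z)>0$, and hence everywhere, because both sum to one. In the second case, $\pi=\pi_q$. Thus each map undoes the other on minimizers, which proves (c). ∎

## 4. Scope of the Equivalence

The proof is complete. This section records the range of settings that it covers.

*The constant.* Multiplying all densities by a common positive function $b(z)$ shifts both $F$ and $L$ by $-E[\log b(Z)]$ and leaves posteriors unchanged. The choice of base measure therefore affects only $c$. Banerjee et al. (2004) use the normalization $b=e^{-\beta\phi}$, for which $J=F$ exactly.

*Supports.* The only property of the cardinality constraint that we used is that both maps preserve it. As they preserve the support itself, the theorem also holds for supports of at most $k$ points, or for finite supports chosen from a prescribed set. We did not assume that an optimum exists. By (c), one problem attains its infimum exactly when the other does.

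*Sources.* The proof applies to any source with $E\|Z\|<\infty$ and $E|\phi(Z)|<\infty$, with sums over $z$ replaced by integrals and codes identified when they agree almost surely. Indeed, each $\log f_y$ is affine, $\log f_\pi$ lies between the minimum and maximum of $k$ such functions, and $E|\log q(\hat Z|Z)|\le\log k$. Hence $\log T$ is integrable. Each side of Lemma 1 is used only when the mean on that side is finite, and its proof is then unchanged.

*Normalization.* We never integrated against $\nu_\beta$. If no measure makes all the functions (3.3) probability densities, Theorem 1 still holds for $L$ and $F$ as defined. The next example shows why this freedom is useful.

### 4.1. The Multinomial Case

Let $S$ be the probability simplex and $\phi(z)=\sum_j z_j\log z_j$, so that $d_\phi$ is the KL-divergence. This is the distortion underlying the information bottleneck method (Tishby et al., 1999). By (1.1) and (3.3),

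$$f_y(z)=\prod_j y_j^{\beta z_j}.$$

If $\beta z$ is a vector of counts, this is its multinomial probability, up to a coefficient that does not depend on $y$. The multiplier $\beta_D$ need not produce integer counts, however. Theorem 1 covers every $\beta\ge0$ and all data in the simplex, including vectors with zero entries.

## 5. Related Work

The equivalence theorem is due to Banerjee et al. (2004), and part (a) is their comparison of objectives. Identity (1.1) is the familiar calculation behind the correspondence between Bregman divergences and exponential families (Forster & Warmuth, 2000; Banerjee et al., 2005). No other part of that correspondence is needed here. Earlier special cases concern Gaussian mixtures (Rose, 1998) and multinomial mixtures (Slonim & Weiss, 2002).

Expressing the rate distortion Lagrangian as a minimum over output distributions goes back to Blahut (1972) and Csiszár (1974). Our two maps are the half-steps of the Blahut–Arimoto algorithm, and the inequalities in (b) are its known descent property; see also Csiszár and Tusnády (1984). Bounding an expected log-ratio by means of $\log t\le t-1$ is a standard device of information theory (Gallager, 1968).

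Rigollet and Weed (2018) related maximum likelihood to entropic optimal transport, and Yang et al. (2023) connected both with rate distortion. The shortest earlier arguments that we know are those of Vayer and Lasalle (2025, Section 2) and Zou et al. (2026, first part of the proof of Lemma 2). In our notation, both introduce the joint objective

$$G(q,\pi)=E\big[\mathrm{KL}(q(\cdot|Z)\,\|\,\pi)\big]+\beta E[d_\phi(Z,\hat Z)].$$

They minimize it over $q$ by the Gibbs variational principle, minimize it over $\pi$ by the chain rule, and compare the two orders of minimization. Our proof replaces $G$ and these three steps by the single bound (3.4) and two sums of probabilities. The approaches are related: both rest on the concavity of the logarithm, and $E[\log T]$ is the difference of the two relative entropies that appear as remainders in the earlier argument.

## 6. Discussion

The contribution of this paper is the proof, since the equivalence and the descent inequalities were already known. Once both objectives are written in terms of one ratio, the two directions become the two halves of the inequality of the means, and its equality case matches the optimal solutions. The argument also shows how little of the Bregman structure is involved. It enters only through (1.1), which says that distortion and negative log-likelihood differ by a function of the data alone.
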